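# A Short Proof of the Equivalence of the AMP Markov Properties for Chain Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Andersson, Madigan, and Perlman (AMP) attached two Markov properties to a chain graph: a block-recursive property, stated one chain component at a time, and a global property, read from augmented subgraphs. Their main theorem asserts that the two agree for every probability distribution. This paper gives a short, self-contained proof. The vertices of a chain component are sorted according to the side of the separation that contains their families, rather than the side that contains the vertices themselves. Two applications of the contraction rule then carry the required independence from one component to the next. No density, positivity, or intersection property is assumed.

## 1 INTRODUCTION

A graphical Markov model can usually be described in two ways. A short list of conditional independences explains how the model is built, while a separation criterion supplies the consequences of that list. For acyclic directed graphs (ADGs), the agreement of the two descriptions is due to Verma and Pearl (1988) and Lauritzen *et al* (1990). For chain graphs, which allow both arrows and lines, a first Markov theory was developed by Lauritzen and Wermuth (1989) and Frydenberg (1990).

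Andersson, Madigan, and Perlman (1996) proposed a second theory, suited to recursive regressions with correlated errors. Their Theorem 4.1 states that its block-recursive and global Markov properties are equivalent, with no restriction on the distribution. The proof is deferred there to a companion paper, and the result appears in Andersson *et al* (2001, Theorem 2). Related equivalences have since been obtained under additional hypotheses: intersection and composition in Peña (2014), intersection in Peña (2016), and normality in Peña (2018). We know of no other proof of the unrestricted theorem.[^1]

[^1]: We did not have the text of the 2001 proof at hand. We therefore offer no line-by-line comparison with it, and it may share ingredients with the proof below.

```
            1
            ↓
      2 ─── 3 ─── 4 ─── 5
```

Figure 1: A chain graph with components $\{1\}$ and $\{2,3,4,5\}$.

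Figure 1 shows both the difficulty and its remedy. The global property asserts that $2\perp\!\!\!\perp 5\mid 3,4$. The two sides of this separation, each taken with the separator, are $L=\{1,2,3,4\}$ and $R=\{3,4,5\}$. One would like to apply the block-recursive property to the two sides of the large component, but the part $\{3,4,5\}$ lying in $R$ has a parent outside $R$.

Instead, assign a vertex to a side only if its whole *family*, the vertex together with its parents, lies in that side. This gives the parts $\lambda=\{2,3,4\}$ and $\rho=\{4,5\}$. Each part now has its parents on its own side. Their overlap $\{4\}$ is smaller than the original separator, but it still separates them within the component.

We show that this always happens, and the theorem then follows by an induction with no case analysis of the component being added. The plan of the induction is borrowed from the ADG proof of Lauritzen *et al* (1990). The special role of separator vertices whose parents also lie in the separator is familiar from the $p$-separation criterion of Levitz *et al* (2001). The two lemmas are close to observations of Peña (2015, 2016), as indicated where they occur.

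Section 2 describes the augmented graph in terms of families. Section 3 merges the three block-recursive conditions into one. Section 4 proves the equivalence, and Section 5 records two by-products. Only the elementary rules of conditional independence are taken from the literature.

## 2 GRAPH-THEORETIC TERMINOLOGY

Throughout, $G$ is a *chain graph* on a finite set $V$. Thus two distinct vertices are joined by at most one edge, either a line $u-v$ or an arrow $u\to v$, and no cycle containing an arrow can be traversed with all its arrows pointing forward. The *chain components* are the connected components that remain when the arrows are erased. They form a set $\mathcal T$, and each $\tau\in\mathcal T$ induces an undirected graph $G_\tau$. Drawing $\tau\to\tau'$ whenever an arrow of $G$ leads from $\tau$ to $\tau'$ gives an ADG $\mathcal D$ on $\mathcal T$.

Let $\mathrm{pa}(v):=\{u\mid u\to v\}$, and for $\sigma\subseteq\tau$ let $\mathrm{pa}(\sigma):=\bigcup_{v\in\sigma}\mathrm{pa}(v)$. Write $\Pi_\tau$ for the union of the parents of $\tau$ in $\mathcal D$. Write $N_\tau$ for the union of the components other than $\tau$ that are not descendants of $\tau$ in $\mathcal D$. Then $\mathrm{pa}(\sigma)\subseteq\Pi_\tau\subseteq N_\tau$. An arrow that leaves $\tau$ or a descendant of $\tau$ ends in a descendant, so

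$$
\mathrm{pa}(v)\subseteq N_\tau\quad\text{for all } v\in\tau\cup N_\tau. \tag{1}
$$

In an undirected graph, $S$ *separates* $A$ and $B$ if every path from $A$ to $B$ meets $S$. Call a pair $(\lambda,\rho)$ of subsets of $\tau$ a *split* in $\tau$ if $\lambda\cap\rho$ separates $\lambda\setminus\rho$ and $\rho\setminus\lambda$ in $G_\tau$. Equivalently, every path in $G_\tau$ from $\lambda$ to $\rho$ meets $\lambda\cap\rho$. The two sets need not cover $\tau$, and $(\emptyset,\sigma)$ is a split for every $\sigma\subseteq\tau$.

A set $W\subseteq V$ is *ancestral* if it contains the parents of its members, and $\mathrm{An}(A)$ is the least ancestral set containing $A$. Let $\mathrm{Co}(W)$ be the union of the chain components that meet $W$. For ancestral $W$, the *extended subgraph* $G[W]$ has vertex set $\mathrm{Co}(W)$. Its edges are the lines of $G$ within $\mathrm{Co}(W)$ and the arrows of $G$ that end in $W$. For general $A$, put $G[A]:=G[\mathrm{An}(A)]$.

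A *flag* is an induced subgraph $x\to u\leftarrow y$ or $x\to u-y$. A *double flag* is a configuration $x\to u-v\leftarrow y$ on four vertices in which $x,v$ are non-adjacent and $u,y$ are non-adjacent. The *augmented graph* $G[W]^{\mathrm a}$ is obtained by making the vertex set of every flag and double flag of $G[W]$ complete and then forgetting directions.

For ancestral $W$ and $v\in\mathrm{Co}(W)$, the *family* of $v$ in $G[W]$ is

$$
f(v):=\begin{cases}\{v\}\cup\mathrm{pa}(v), & v\in W,\\ \{v\}, & v\notin W.\end{cases}
$$

The next lemma restates the collider-path description of augmentation in Peña (2016, §3); see also the complete sets used in Peña (2015).

**Lemma 2.1.** Let $W$ be ancestral. Distinct vertices $x,y$ are adjacent in $G[W]^{\mathrm a}$ iff $x,y\in f(u)\cup f(v)$ for some $u,v\in\mathrm{Co}(W)$ with $u=v$ or $u-v$.

**Proof.** Every edge, flag, and double flag of $G[W]$ lies within such a set $f(u)\cup f(v)$. This proves necessity.

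Conversely, let $x,y\in f(u)\cup f(v)$ be non-adjacent in $G[W]$. After relabelling, $G[W]$ contains $x\to u\leftarrow y$, $x\to u-y$, or $x\to u-v\leftarrow y$. The first two configurations are flags. In the third, an edge between $x$ and $v$ would have to be $x\to v$, since $G$ is a chain graph, and would give the flag $x\to v\leftarrow y$. The same applies to an edge between $y$ and $u$. If neither edge is present, the configuration is a double flag. In every case augmentation joins $x$ and $y$. $\square$

## 3 THE BLOCK-RECURSIVE MARKOV PROPERTY

Let $P$ be the distribution of a random variate $(X_v\mid v\in V)$ on a product space $\mathbf X$. For disjoint $A,B,C\subseteq V$, the statement $A\perp\!\!\!\perp B\mid C$ means that $X_A$ and $X_B$ are conditionally independent given $X_C$. It holds trivially when $A$ or $B$ is empty. Commas in such statements denote unions. The relation is symmetric in $A$ and $B$, and for pairwise disjoint sets it satisfies (Dawid (1980))

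$$
A\perp\!\!\!\perp B,D\mid C\iff A\perp\!\!\!\perp B\mid C\ \text{ and }\ A\perp\!\!\!\perp D\mid B,C. \tag{2}
$$

To avoid writing set differences, we allow the sets to overlap: $A\perp\!\!\!\perp B\mid C$ then means that $A\cap B\subseteq C$ and $(A\setminus C)\perp\!\!\!\perp(B\setminus C)\mid C$. In this notation, (2) and symmetry give the following two rules.

*Weakening.* If $A\perp\!\!\!\perp B\mid C$ and $C\subseteq C'\subseteq A\cup B\cup C$, then $A'\perp\!\!\!\perp B'\mid C'$ for all $A'\subseteq A\cup C'$ and $B'\subseteq B\cup C'$.

*Contraction.* If $A\perp\!\!\!\perp B\mid C$ and $A\perp\!\!\!\perp D\mid B,C$, then $A\perp\!\!\!\perp B,D\mid C$.

**Definition 3.1.** (The AMP block-recursive Markov property.) $P$ is *AMP block-recursive $G$-Markovian* if, for each $\tau\in\mathcal T$,

(a) $\tau\perp\!\!\!\perp N_\tau\mid\Pi_\tau$;

(b\*) $\sigma\perp\!\!\!\perp\Pi_\tau\mid\mathrm{pa}(\sigma)$ for every $\sigma\subseteq\tau$;

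(c) $\lambda\perp\!\!\!\perp\rho\mid\lambda\cap\rho,\Pi_\tau$ for every split $(\lambda,\rho)$ in $\tau$.

These are the three conditions of Andersson *et al* (1996, Definition 4.1), with their labels. Condition (c) writes out the requirement that the conditional distribution of $X_\tau$ given $X_{\Pi_\tau}$ be global $G_\tau$-Markovian.[^2]

[^2]: On standard Borel spaces this is the same as requiring the undirected global Markov property for almost every value of $Y:=X_{\Pi_\tau}$. Indeed, let $Q(y,z;\cdot)$ be a regular conditional distribution of $(X_{\lambda\setminus\rho},X_{\rho\setminus\lambda})$ given $(Y,X_{\lambda\cap\rho})=(y,z)$. For almost every $y$, the kernel $Q(y,\cdot\,;\cdot)$ is also a conditional distribution given $X_{\lambda\cap\rho}$ under $P(\cdot\mid Y=y)$. For each of the finitely many splits, both formulations therefore say that $Q(y,z;\cdot)$ is almost surely a product measure.

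Peña (2016, Theorem 6) observed that (a) and (b\*) can be merged. Condition (c) can be absorbed as well.

**Lemma 3.1.** Conditions (a), (b\*), and (c) together are equivalent to

(d) $\rho\perp\!\!\!\perp\lambda,N_\tau\mid\lambda\cap\rho,\mathrm{pa}(\rho)$ for every $\tau\in\mathcal T$ and every split $(\lambda,\rho)$ in $\tau$.

**Proof.** Put $\gamma:=\lambda\cap\rho$. By weakening, (b\*), (c), and (a) give respectively

$$
\rho\perp\!\!\!\perp\Pi_\tau\mid\gamma,\mathrm{pa}(\rho),\qquad
\rho\perp\!\!\!\perp\lambda\mid\gamma,\Pi_\tau,\qquad
\rho\perp\!\!\!\perp N_\tau\mid\lambda,\Pi_\tau .
$$

Contracting from left to right yields (d). Conversely, (a), (b\*), and (c) are weakenings of (d) for the splits $(\emptyset,\tau)$, $(\emptyset,\sigma)$, and $(\lambda,\rho)$, respectively. $\square$

## 4 EQUIVALENCE WITH THE GLOBAL MARKOV PROPERTY

**Definition 4.1.** (The AMP global Markov property.) $P$ is *AMP global $G$-Markovian* if $A\perp\!\!\!\perp B\mid S$ for all pairwise disjoint $A,B,S\subseteq V$ such that $S$ separates $A$ and $B$ in $G[A\cup B\cup S]^{\mathrm a}$.

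**Theorem 4.1.** For every chain graph $G$, a probability distribution on $\mathbf X$ is AMP global $G$-Markovian iff it is AMP block-recursive $G$-Markovian.

**Proof.** By Lemma 3.1, it suffices to show that the global property is equivalent to (d).

**(d) implies the global property.** Let $W:=\mathrm{An}(A\cup B\cup S)$, and suppose that $S$ separates $A$ and $B$ in $H:=G[W]^{\mathrm a}$. Let $L$ consist of $S$, $A$, and all vertices reachable from $A$ in $H$ without meeting $S$. Put $R:=S\cup(\mathrm{Co}(W)\setminus L)$. Then $A\subseteq L$, $B\subseteq R$, and $L\cap R=S$, and no edge of $H$ joins $L\setminus S$ to $R\setminus S$. Every complete set of $H$ thus lies in $L$ or in $R$. By Lemma 2.1, for $u,v\in\mathrm{Co}(W)$,

$$
u=v\ \text{ or }\ u-v\quad\Longrightarrow\quad f(u)\cup f(v)\subseteq L\ \text{ or }\ f(u)\cup f(v)\subseteq R. \tag{3}
$$

*Splitting a component.* For a chain component $\tau$ that meets $W$, define

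$$
\lambda:=\{v\in\tau\cap W\mid f(v)\subseteq L\},\qquad
\rho:=\{v\in\tau\cap W\mid f(v)\subseteq R\},\qquad
\gamma:=\lambda\cap\rho .
$$

Then $\gamma\subseteq S$, and $\lambda\cup\rho=\tau\cap W$ by (3).

The pair $(\lambda,\rho)$ is a split. To see this, follow any path in $G_\tau$ from $\lambda$ to $\rho$, and let $v$ be its first vertex with $f(v)\subseteq R$. If $v$ is the initial vertex, then $f(v)\subseteq L$ because $v\in\lambda$. Otherwise its predecessor $u$ has $f(u)\not\subseteq R$, and (3) again gives $f(v)\subseteq L$. Hence $v\in L\cap R=S\subseteq W$, and so $v\in\gamma$.

*The induction.* Number all the chain components $\tau_1,\dots,\tau_n$ so that every arrow leads from a lower to a higher index. Let $L_k,R_k,S_k$ be the intersections of $L,R,S$ with $W\cap(\tau_1\cup\dots\cup\tau_k)$. We prove that

$$
L_k\perp\!\!\!\perp R_k\mid S_k,\qquad k=0,\dots,n. \tag{4}
$$

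The case $k=0$ is trivial, and the case $k=n$ weakens to $A\perp\!\!\!\perp B\mid S$.

Assume (4) for $k-1$, and write $L',R',S'$ for $L_{k-1},R_{k-1},S_{k-1}$. If $\tau:=\tau_k$ does not meet $W$, there is nothing to prove. Otherwise take $\lambda,\rho,\gamma$ as above. Parents of vertices of $\tau\cap W$ lie in $W$ and in earlier components, so

$$
\mathrm{pa}(\lambda)\subseteq L'\subseteq N_\tau,\qquad \mathrm{pa}(\rho)\subseteq R'\subseteq N_\tau .
$$

Weakening (d) for the splits $(\emptyset,\lambda)$ and $(\lambda,\rho)$ therefore gives

$$
R'\perp\!\!\!\perp\lambda\mid L', \tag{5}
$$

$$
L',\lambda\perp\!\!\!\perp\rho\mid R',\gamma. \tag{6}
$$

Since $S'\subseteq L'$, the inductive hypothesis and (5) contract to $R'\perp\!\!\!\perp L',\lambda\mid S'$. This weakens to $L',\lambda\perp\!\!\!\perp R'\mid S',\gamma$. Since $S'\subseteq R'$, a second contraction, with (6), gives

$$
L',\lambda\perp\!\!\!\perp R',\rho\mid S',\gamma. \tag{7}
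$$

Now $\gamma\subseteq S\cap\tau\subseteq\lambda\cup\rho$, so weakening allows the conditioning set in (7) to be enlarged to $S_k$. A vertex of $L\cap\tau\cap W$ outside $\lambda$ lies in $\rho\subseteq R$, hence in $S$. Thus $L_k\subseteq L'\cup\lambda\cup S_k$, and symmetrically $R_k\subseteq R'\cup\rho\cup S_k$. So (7) weakens to (4).

**The global property implies (d).** Let $(\lambda,\rho)$ be a split in $\tau$, and put

$$
\gamma:=\lambda\cap\rho,\qquad A:=\rho\setminus\lambda,\qquad S:=\gamma\cup\mathrm{pa}(\rho),\qquad B:=(\lambda\cup N_\tau)\setminus S .
$$

We must show that $A\perp\!\!\!\perp B\mid S$, and may assume $A\neq\emptyset$. The sets $A,B,S$ partition $W:=\lambda\cup\rho\cup N_\tau$. By (1), $W$ is ancestral, and no vertex of $\tau$ is a parent of a vertex of $W$.

Let $K$ consist of $A$ and all vertices reachable from $A$ in $G_\tau$ without meeting $\gamma$. Because $(\lambda,\rho)$ is a split, $K$ is disjoint from $\lambda$. Hence $K\cap B=\emptyset$ and $(K\cup\gamma)\cap W\subseteq\rho$. The latter inclusion shows that $f(w)\subseteq K\cup S$ for all $w\in K\cup\gamma$.

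Suppose that $x\in K$ is adjacent to $y$ in $G[W]^{\mathrm a}$, and choose $u,v$ as in Lemma 2.1. As $x$ is not a parent of any vertex of $W$, it equals $u$ or $v$. So $u,v\in K\cup\gamma$, and $y\in f(u)\cup f(v)\subseteq K\cup S$. A path from $A$ that avoids $S$ therefore stays in $K$ and never reaches $B$. Thus $S$ separates $A$ and $B$ in $G[W]^{\mathrm a}$, and the global property gives $A\perp\!\!\!\perp B\mid S$. $\square$

**Remark 4.1.** The vertices of $\mathrm{Co}(W)\setminus W$ enter the induction only through the verification that $(\lambda,\rho)$ is a split. They occur in none of (4)–(7). This is why no marginal graph has to be constructed and no variable has to be integrated out.

## 5 CONCLUDING REMARKS

The proof uses conditional independence only through symmetry and (2). Theorem 4.1 therefore holds for every semi-graphoid, and in particular for distributions without densities. The intersection property, condition CI5 of Frydenberg (1990), is never invoked.

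The induction also uses less than all of (d). Fix one numbering of the components compatible with the arrows, and replace $N_{\tau_k}$ in (d) by the subset $\tau_1\cup\dots\cup\tau_{k-1}$. Statements (5) and (6) still follow, so this ordered condition is itself equivalent to the AMP global property. When $G$ is an ADG, it reduces to the independence of each vertex from its predecessors given its parents, and one recovers the corresponding theorem of Lauritzen *et al* (1990).

## References

Andersson, S. A., Madigan, D., and Perlman, M. D. (1996). An alternative Markov property for chain graphs. *Proc. 12th Conference on Uncertainty in Artificial Intelligence*. arXiv:1302.3553.

Andersson, S. A., Madigan, D., and Perlman, M. D. (2001). Alternative Markov properties for chain graphs. *Scand. J. Statist.* **28**, 33–85.

Dawid, A. P. (1980). Conditional independence for statistical operations. *Ann. Statist.* **8**, 598–617.

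Frydenberg, M. (1990). The chain graph Markov property. *Scand. J. Statist.* **17**, 333–353.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N., and Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks* **20**, 491–505.

Lauritzen, S. L. and Wermuth, N. (1989). Graphical models for associations between variables, some of which are qualitative and some quantitative. *Ann. Statist.* **17**, 31–57.

Levitz, M., Perlman, M. D., and Madigan, D. (2001). Separation and completeness properties for AMP chain graph Markov models. *Ann. Statist.* **29**, 1751–1784.

Peña, J. M. (2014). Marginal AMP chain graphs. arXiv:1305.0751.

Peña, J. M. (2015). Factorization, inference and parameter learning in discrete AMP chain graphs. arXiv:1501.06727.

Peña, J. M. (2016). Alternative Markov and causal properties for acyclic directed mixed graphs. *Proc. 32nd Conference on Uncertainty in Artificial Intelligence*. arXiv:1511.05835 (whose numbering is followed here).

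Peña, J. M. (2018). Unifying Gaussian LWF and AMP chain graphs to model interference. arXiv:1811.04477.

Verma, T. and Pearl, J. (1988). Causal networks: semantics and expressiveness. *Proc. 4th Workshop on Uncertainty in Artificial Intelligence*.
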